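# A SHORT PROOF OF THE GUO–LANCASTER THEOREM ON NEWTON'S METHOD FOR ALGEBRAIC RICCATI EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider Newton's method, with a stabilizing initial guess, for the maximal solution $X_+$ of an algebraic Riccati equation satisfying the usual semidefiniteness, stabilizability and solvability conditions. Suppose that the Fréchet derivative at $X_+$ is singular and that its kernel and range are complementary. Guo and Lancaster showed that the convergence, unless quadratic, is linear with ratio $1/2$, with accompanying estimates for the error and for the inverse derivative. We give a short elementary proof of their full statement, without the local theory of Newton's method at singular points. The proof also shows that $2^k(X_k-X_+)$ has a nonzero limit, so the quadratic alternative never occurs.

## 1. Introduction and review

The subject of this paper is the algebraic Riccati equation

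$$\mathcal R(X)=XDX-XA-A^TX-C=0, \tag{1.1}$$

with real $n\times n$ coefficients, of which $C$ and $D$ are symmetric. The unknown lies in the space $\mathcal S$ of real symmetric matrices, ordered by positive semidefiniteness. The derivative of $\mathcal R$ at $X$ is

$$\mathcal R'_X(S)=-\big(S(A-DX)+(A-DX)^TS\big),\qquad S\in\mathcal S, \tag{1.2}$$

and Newton's method reads

$$X_{k+1}=X_k-(\mathcal R'_{X_k})^{-1}\mathcal R(X_k),\qquad k=0,1,\ldots. \tag{1.3}$$

A matrix is *stable* if its eigenvalues have negative real parts, and $(A,D)$ is *stabilizable* if $A-DK$ is stable for some real $K$.

Our proof uses two classical results. The first goes back to Kleinman [7] and supplies the sequence to be studied. It says nothing about the rate of convergence.

**Theorem 1.1** (see [8, Theorem 9.1.1 and p. 232]). *Let $D\ge0$, let $(A,D)$ be stabilizable, and let $\mathcal R(X)\le0$ for some $X\in\mathcal S$. Then (1.1) has a maximal symmetric solution $X_+$, and the eigenvalues of $A-DX_+$ have nonpositive real parts. If $X_0\in\mathcal S$ and $A-DX_0$ is stable, then (1.3) is well defined, every $A-DX_k$ is stable, $X_1\ge X_2\ge\cdots$, and $X_k\to X_+$.*

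**Theorem 1.2** (Sylvester; see [8, p. 100]). *If the square complex matrices $U$ and $V$ share no eigenvalue, then the linear map $S\mapsto SU-VS$ is invertible.*

The hypotheses of Theorem 1.1, including those on $X_0$, are in force throughout. Put

$$\mathcal N=\operatorname{Ker}\mathcal R'_{X_+},\qquad \mathcal M=\operatorname{Im}\mathcal R'_{X_+}.$$

If $\mathcal N=\{0\}$, the convergence is quadratic by the standard theory of Newton's method. For the singular case, the main theorem of Guo and Lancaster is the following. Here $P_{\mathcal N}$ and $P_{\mathcal M}$ are the projections determined by the direct sum, and the norm on $\mathcal S$ is arbitrary.

**Theorem 1.3** ([5, Theorem 2.4]). *Let $\mathcal N\neq\{0\}$ and $\mathcal S=\mathcal N\oplus\mathcal M$, and suppose that $X_k$ does not converge quadratically. Then there is a $c>0$ such that*

$$\|(\mathcal R'_{X_k})^{-1}\|\le c\,\|X_k-X_+\|^{-1},\qquad k\ge1, \tag{1.4}$$

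*and*

$$\lim_{k\to\infty}\frac{\|X_{k+1}-X_+\|}{\|X_k-X_+\|}=\frac12,\qquad 
\lim_{k\to\infty}\frac{\|P_{\mathcal M}(X_k-X_+)\|}{\|P_{\mathcal N}(X_k-X_+)\|^2}=0. \tag{1.5}$$

The proof in [5] is the only earlier one known to us; the discrete equation is treated in [4]. That proof rests on the local theory of Newton's method at singular points [2], [3], [9], in the form of a theorem of Kelley [6]. Kelley's theorem delivers (1.4) and (1.5) once an iterate enters a small conical region about a nondegenerate direction in $\mathcal N$. To apply it, Guo and Lancaster show that iterates staying outside a cone about $\mathcal N$ converge quadratically. They also prove, in an appendix of five lemmas, that the degenerate directions have measure zero. They leave open whether quadratic convergence can actually happen.

The argument below needs no local convergence theorem, cones or genericity. We work with the amount by which a Newton step fails to halve the error. An eigenvector estimate shows that these defects are summable after scaling by $2^k$, so the scaled errors converge. Pythagoras' theorem shows that the limit is nondegenerate. A second use of the eigenvector estimate then bounds the inverse derivative. The complete proof is in Section 2. Section 3 records a consequence for the modified Newton step of [5].

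Several ingredients have earlier sources. Exact halving of an error lying in $\mathcal N$ is [5, Theorem 3.1]. Lemma 2.2, which we prove in full, is a complex form of facts in [5, Theorem 2.1 and Appendix] and uses the Hautus eigenvector test. Lemma 2.3 adapts the familiar eigenvector proof of $\|P-Q\|^2\le\|P^2-Q^2\|$ for $P,Q\ge0$ in the spectral norm (for this inequality see [1, Chapter X]). Estimating the inverse derivative by splitting along $\mathcal N$ and $\mathcal M$ is customary in the local theory. Finally, the inequality implied by (2.9) has a frequency-domain counterpart, with the same factor 2, in work of Reis [10, Section 4.4] on the infinite-dimensional iteration.

## 2. Direct analysis of Newton's method in the singular case

We prove Theorem 1.3 in a stronger form.

**Theorem 2.1.** *Under the hypotheses of Theorem 1.1, let $\mathcal N\ne\{0\}$ and $\mathcal S=\mathcal N\oplus\mathcal M$. Then there is a nonzero $Z\in\mathcal N$ such that*

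$$2^k(X_k-X_+)\to Z,\qquad \|P_{\mathcal M}(X_k-X_+)\|=o(4^{-k}),\qquad \|(\mathcal R'_{X_k})^{-1}\|=O(2^k). \tag{2.1}$$

*In particular, (1.4) and (1.5) hold in every norm, and the convergence is not quadratic.*

Write

$$F=A-DX_+,\qquad \mathcal L=\mathcal R'_{X_+},\qquad E_k=X_k-X_+,\qquad \Delta_k=E_{k+1}-\tfrac12E_k .$$

With $*$ denoting the conjugate transpose, (1.2) gives

$$\mathcal L(S)=-(SF+F^*S),\qquad \mathcal R'_{X_k}(S)=\mathcal L(S)+E_kDS+SDE_k. \tag{2.2}$$

Since $\mathcal R(X_k)=\mathcal L(E_k)+E_kDE_k$, the iteration (1.3) says that $\mathcal R'_{X_k}(E_{k+1})=E_kDE_k$. Equivalently,

$$\mathcal L(E_{k+1})=-(E_kD\Delta_k+\Delta_kDE_k),\qquad k\ge0. \tag{2.3}$$

Two lemmas precede the proof, both under the hypotheses of Theorem 2.1. The first chooses coordinates.

**Lemma 2.2.** *There is an invertible complex matrix $T$ with the following properties.*

1. *$T^{-1}FT=\operatorname{diag}(i\omega_1I,\ldots,i\omega_pI,G)$, where $p\ge1$, the $\omega_j$ are real and distinct, and $G$ is stable or absent.*
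2. *The first $p$ diagonal blocks of $T^{-1}DT^{-*}$ are identity matrices.*
3. *For $S\in\mathcal S$, the matrix $T^*(P_{\mathcal N}S)T$ is obtained from $T^*ST$ by keeping the first $p$ diagonal blocks and replacing all other blocks by zero.*

*Proof.* Suppose that $F^*w=\mu w$ and $F^*u=\mu u+w$, with $w\neq0$ and $\operatorname{Re}\mu=0$. Extending $\mathcal L$ to complex matrices by (2.2), we have

$$\mathcal L(ww^*)=0,\qquad \mathcal L(uw^*+wu^*)=-2ww^*.$$

As $F$ is real, the entrywise real part of $ww^*$ lies in $\mathcal N\cap\mathcal M=\{0\}$. This is impossible, since its trace is positive. The Jordan form of $F$ therefore has the shape in (1).

Let $D_j\ge0$ be the $j$th diagonal block of $T^{-1}DT^{-*}$, where $j\le p$. If $D_j$ were singular, some $w\ne0$ would satisfy $w^*F=i\omega_jw^*$ and $w^*Dw=0$. Then $w^*D=0$, and $i\omega_j$ would be an eigenvalue of the stable matrix $A-DX_0=F-DE_0$. So $D_j>0$. Replacing $T$ by $T\operatorname{diag}(D_1^{1/2},\ldots,D_p^{1/2},I)$ gives (2) and preserves (1).

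In the coordinates $T^*ST$, the map $\mathcal L$ acts on each block separately. It is zero on the first $p$ diagonal blocks and, by Theorem 1.2, invertible on every other block. Thus elements of $\mathcal N$ are supported on those $p$ blocks, and elements of $\mathcal M$ vanish there. This proves (3), and $p\ge1$ because $\mathcal N\neq\{0\}$. □

We now replace $F$ by $T^{-1}FT$, the coefficient $D$ by $T^{-1}DT^{-*}$, and each element $S$ of $\mathcal S$, including $E_k$ and $\Delta_k$, by the Hermitian matrix $T^*ST$. This preserves (2.2), (2.3), the order relation, and the stability of $F-DE_k$. The assertions (2.1) do not depend on coordinates or norms, so we use the Euclidean and spectral norms in the new coordinates.

Call $x\in\mathbb C^n$ *critical* if it is a unit vector supported in a single one of the first $p$ blocks. For critical $x$ and $S\in\mathcal S$,

$$x^*Sx=x^*(P_{\mathcal N}S)x,\qquad x^*\mathcal L(S)x=0,\qquad \|P_{\mathcal M}S\|\le c\|\mathcal L(S)\|. \tag{2.4}$$

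The inequality holds because $\mathcal L$ is injective on $\mathcal M$. Here and below, $c$ stands for positive constants that may depend on the equation and on $X_0$, but not on $k$ or $S$.

**Lemma 2.3.** *Given $E,S\in\mathcal S$, there is a critical $x$ with $|x^*Sx|=\|P_{\mathcal N}S\|$ and*

$$|x^*Ex|\,\|P_{\mathcal N}S\|\le|\operatorname{Re}x^*EDSx|+\|D\|\big(\|E\|\,\|P_{\mathcal M}S\|+\|P_{\mathcal M}E\|\,\|S\|\big).$$

*Proof.* By Lemma 2.2(3), the Hermitian matrix $P_{\mathcal N}S$ has a critical eigenvector $x$ whose eigenvalue $\lambda=x^*Sx$ satisfies $|\lambda|=\|P_{\mathcal N}S\|$. The vector $(P_{\mathcal N}E)x$ is supported in the same block as $x$, so Lemma 2.2(2) gives $x^*(P_{\mathcal N}E)Dx=x^*Ex$. Hence

$$x^*EDSx=\lambda\,x^*Ex+\lambda\,x^*(P_{\mathcal M}E)Dx+x^*ED(P_{\mathcal M}S)x .$$

Take real parts and use $|\lambda|\le\|S\|$. □

*Proof of Theorem 2.1.* Let $e_k=\|E_k\|$ and $\delta_k=\|\Delta_k\|$. By Theorem 1.1, $e_k\to0$, and $0\le E_{k+1}\le E_k$ for $k\ge1$. Therefore

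$$-\tfrac12E_k\le\Delta_k\le\tfrac12E_k,\qquad \delta_k\le \tfrac12 e_k,\qquad e_{k+1}\le e_k\qquad(k\ge1). \tag{2.5}$$

Applying (2.4) to (2.3), we obtain for all $k\ge0$

$$\|P_{\mathcal M}E_{k+1}\|\le c\,e_k\delta_k, \tag{2.6}$$

$$\operatorname{Re}x^*E_kD\Delta_kx=0\quad\text{for every critical }x. \tag{2.7}$$

*Step 1: the scaled errors converge.* Let $k\ge2$. By (2.5) and (2.6), both $\|P_{\mathcal M}E_k\|$ and $\|P_{\mathcal M}\Delta_k\|$ are at most $ce_{k-1}^2$. Apply Lemma 2.3 with $E=E_k$ and $S=\Delta_k$. By (2.5), the resulting vector satisfies

$$x^*E_kx\ge2|x^*\Delta_kx|=2\|P_{\mathcal N}\Delta_k\|.$$

In view of (2.7), the lemma gives $\|P_{\mathcal N}\Delta_k\|^2\le ce_{k-1}^3$. Adding the two components of $\Delta_k$, we get

$$\delta_k\le c\,e_{k-1}^{3/2}. \tag{2.8}$$

Since $e_k\to0$, it follows that for all large $k$

$$e_{k+1}\le 0.5\,e_k+\delta_k\le 0.5\,e_k+0.06\,e_{k-1}.$$

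The sequence $0.6^k$ satisfies this recurrence with equality, so $e_k=O(0.6^k)$ by induction. As $0.6^{3/2}<\frac12$, (2.8) now shows that $\sum2^k\delta_k<\infty$. But

$$2^{k+1}E_{k+1}-2^kE_k=2^{k+1}\Delta_k,$$

so $2^kE_k$ converges to some $Z\ge0$. Thus $e_k=O(2^{-k})$ and $\delta_k=o(2^{-k})$, and (2.6) yields $\|P_{\mathcal M}E_k\|=o(4^{-k})$. In particular, $Z\in\mathcal N$.

*Step 2: the limit is nondegenerate.* Let $x$ be critical. By (2.7),

$$\|D^{1/2}E_{k+1}x\|^2=\tfrac14\|D^{1/2}E_kx\|^2+\|D^{1/2}\Delta_kx\|^2. \tag{2.9}$$

Hence $2^k\|D^{1/2}E_kx\|$ is nondecreasing, and

$$\|D^{1/2}Zx\|\ge\|D^{1/2}E_0x\|.$$

The right side is positive, for otherwise $(F-DE_0)x=Fx=i\omega_jx$ for some $j$, contrary to stability. So $Zx\ne0$, and $x^*Zx>0$ because $Z\ge0$. In particular, $Z\ne0$. Since the critical vectors form a compact set, there is a $\gamma>0$ such that, for all large $k$,

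$$x^*E_kx\ge\gamma\,2^{-k}\quad\text{for every critical }x. \tag{2.10}$$

*Step 3: the inverse derivative.* Let $k$ be large, let $S\in\mathcal S$ have norm 1, and put $W=\mathcal R'_{X_k}(S)$. By (2.2) and (2.4),

$$\|P_{\mathcal M}S\|\le c\big(\|W\|+2^{-k}\big),$$

and $2\operatorname{Re}x^*E_kDSx=x^*Wx$ for critical $x$. Lemma 2.3 with $E=E_k$, together with (2.10) and Step 1, gives

$$\gamma2^{-k}\|P_{\mathcal N}S\|\le\tfrac12\|W\|+c\big(2^{-k}\|P_{\mathcal M}S\|+4^{-k}\big)\le c\big(\|W\|+4^{-k}\big).$$

Consequently

$$1\le\|P_{\mathcal N}S\|+\|P_{\mathcal M}S\|\le c\big(2^k\|W\|+2^{-k}\big).$$

Once $c2^{-k}\le\frac12$, this forces $\|W\|\ge2^{-k}/(2c)$ for every such $S$. Thus $\|(\mathcal R'_{X_k})^{-1}\|=O(2^k)$, and (2.1) is proved.

Finally, in any norm, $2^k\|E_k\|$ and $2^k\|P_{\mathcal N}E_k\|$ both tend to $\|Z\|>0$. So (2.1) gives (1.5), which excludes quadratic convergence. It also shows that $\|(\mathcal R'_{X_k})^{-1}\|\,\|E_k\|$ is a bounded sequence. No $E_k$ is zero, since $F-DE_k$ is stable and $F$ is not. Hence (1.4) holds for all $k\ge1$. □

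The direct sum hypothesis cannot be dropped: in [5, Example 2.1] it fails, and the ratio of successive errors tends to $1/\sqrt2$.

## 3. The modified Newton step

Alongside the ordinary iterates, Algorithm 3.3 of [5] tests the doubled step

$$Y_{k+1}=X_k-2(\mathcal R'_{X_k})^{-1}\mathcal R(X_k)=2X_{k+1}-X_k .$$

Its error is $Y_{k+1}-X_+=2\Delta_k$. The estimates of Section 2 therefore apply to it, and they show that it converges superlinearly.

**Theorem 3.1.** *Under the hypotheses of Theorem 2.1, for any norm there is a $c>0$ such that, for all large $k$,*

$$\|Y_{k+1}-X_+\|\le c\,2^{-k}\,\|Y_k-X_+\|.$$

*Proof.* We may use the coordinates and norm of Section 2. By (2.6) and $e_k=O(2^{-k})$, both $\|P_{\mathcal M}E_k\|$ and $\|P_{\mathcal M}\Delta_k\|$ are at most $c2^{-k}(\delta_{k-1}+\delta_k)$. Apply Lemma 2.3 with $E=E_k$ and $S=\Delta_k$. By (2.5), (2.7) and (2.10),

$$\gamma2^{-k}\|P_{\mathcal N}\Delta_k\|\le c\,4^{-k}(\delta_{k-1}+\delta_k).$$

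Hence $\delta_k\le c2^{-k}(\delta_{k-1}+\delta_k)$. For large $k$, the term in $\delta_k$ on the right can be absorbed on the left, which leaves $\delta_k\le c2^{-k}\delta_{k-1}$. □
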